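\documentclass[12pt]{siamltex}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\ii}{\mathrm{i}}

\title{Arclength Estimates for Pseudo-Arclength Continuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\maketitle

\begin{abstract}
We study how far a condition estimate for the Jacobian limits the length of a solution path, and with it the number of steps in pseudo-arclength continuation.

Let $G:\RR^{N+1}\to\RR^N$ have a $\gamma$-Lipschitz Jacobian whose smallest singular value is at least $\sigma$ on the whole space. Let $L$ be the length of the path between two solutions at distance $R$. We show that $L\le R\exp(t^2/8)$, where $t=\gamma R/\sigma$, in every dimension. Exponential growth cannot be avoided, even if the Jacobian differs from $[I\ \ 0]$ by a term of rank at most one, so that GMRES solves each Newton equation in three iterations. Suppose this term has norm at most $\gamma R$, that $\sigma\le1/32$, and that $\gamma R$ exceeds both $\sigma^{-2}$ and an absolute constant. Then the worst case of $\log(L/R)$ has exact order $\sigma^{-1}\log^2(\gamma R)$. So does the logarithm of the least number of continuation steps, if no part of the path is skipped. The general upper bound needs the singular value estimate only on the path and, elsewhere, in the direction of the residual. Under this weaker assumption its exponent $t^2$ is optimal up to logarithmic factors.
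\end{abstract}

\begin{keywords}
pseudo-arclength continuation, condition estimate, path length, lower bound, rank-one perturbation, GMRES
\end{keywords}

\begin{AMS}
65H10, 65H20, 65Y20, 65F10
\end{AMS}

\section{Introduction}
Pseudo-arclength continuation \cite{keller} traces the solutions $x=(u,\lambda)$ of $G(u,\lambda)=0$, where $u\in\RR^N$ and $\lambda\in\RR$. Each step applies Newton's method to a bordered system $F=0$. Dickson, Kelley, Ipsen and Kevrekidis \cite{dkik} analyze one such step. They estimate $\|F_x^{-1}\|$, which governs the admissible step length. They also show, following \cite{kkq}, that if $G_u=I+K+E$ with $K$ of rank $p$ and $E$ small, then $F_x$ has the same form with rank at most $p+2$. This governs the number of GMRES iterations.

Neither estimate involves $N$. It is natural to try to extend them from one step to a whole run, and this requires a bound on the length of the path. We ask what the hypotheses of \cite{dkik} imply about that length. Let $G_x$ be $\gamma$-Lipschitz, and let $\smin(G_x)\ge\sigma$ on all of $\RR^{N+1}$. Let $L$ be the length of the path between two solutions at distance $R$. The step length suggested by the condition estimate is of order $\sigma/\gamma$, so a straight path would take about
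\[
t=\gamma R/\sigma
\]
steps.

We first show (\S\ref{sec:upper}) that a bound independent of the dimension exists: $L\le Re^{t^2/8}$.

Our main result (\S\ref{sec:rankone}) shows that no polynomial bound exists, even for $p=1$ and $E=0$. We construct problems in which $[K\ \ G_\lambda]$ has rank at most one everywhere and
\[
\log(L/R)\ge c\,\sigma^{-1}\log^2(\gamma R\sigma),
\]
provided $\sigma\le1/32$ and $\gamma R\sigma$ is large enough. The same bound holds for the logarithm of the number of steps, for any step lengths and linear normalizations that skip no part of the path. Thus the bound $1/\sigma$ for $\|F_x^{-1}\|$, which enters the step length linearly, enters the total work exponentially. We also prove an upper bound for this rank-one class. It matches the lower bound when $\gamma R\ge\sigma^{-2}$ and the rank-one term has norm at most $\gamma R$.

Finally (\S\ref{sec:gears}) we return to the general bound. Away from the path, its proof uses the condition estimate only in the direction of the residual. Under that assumption we construct paths with $\log(L/R)\ge ct^2/\log^7t$. We also show that an estimate which holds only near the path gives no bound independent of $N$. One gap remains. With the full estimate $\smin(G_x)\ge\sigma$ and no restriction on the rank, our results place the worst case of $\log(L/R)$ between $c\sqrt t$ and $t^2/8$, and we do not determine its order.

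Long paths are known in complementary pivoting \cite{murty} and in fixed point computation \cite{hpv}. Those constructions do not impose a condition estimate on the whole space. Complexity bounds for homotopy methods are usually stated in terms of a weighted length of the path \cite{shub}. Attias et al.\ \cite{attias} bound the length itself after a random perturbation, with a bound that is exponential in the dimension. We know of no earlier upper or lower estimate for $L$ in terms of $\gamma$, $\sigma$ and $R$ alone.

We use several ideas from elsewhere. Retraction onto a zero set by gradient flow goes back to \L ojasiewicz \cite{loj}. Boumal, Criscitiello and Rebjock \cite{bcr} use it to determine the topology of the set of minimizers under a global Polyak--\L ojasiewicz inequality, and \S\ref{sec:upper} makes the retraction quantitative. Nesting scaled copies of a rank-one map is Kaufman's device \cite{kaufman}; the new requirement here is that $G_x$ stay uniformly surjective. Lemma~\ref{lem:tree} is a form of the tree factorization of Wenger and Young \cite{wy}. The chain of expanding maps in \S\ref{sec:gears} is related to Nesterov's Chebyshev--Rosenbrock function \cite{jarre}, and we invert its Jacobian backwards, as in the shadowing lemma.

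\section{Background}
We define continuation steps in \S\ref{sec:steps} and state our hypotheses in \S\ref{sec:hyp}. Norms are Euclidean and logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Throughout, $G:\RR^{N+1}\to\RR^N$ is continuously differentiable, $\gamma,\sigma>0$, and
\begin{equation}\label{eq:lip}
\|G_x(x)-G_x(x')\|\le\gamma\|x-x'\|\qquad\mbox{for all }x,x'.
\end{equation}
We write $\smin(G_x)=\min_{\|\xi\|=1}\|G_x^T\xi\|$.

\subsection{Continuation Steps}\label{sec:steps}
From a known solution $\bar x$, pseudo-arclength continuation solves
\[
F(x,s)=\begin{pmatrix}G(x)\\ v^T(x-\bar x)-(s-\bar s)\end{pmatrix}=0,
\]
where $v$ is a tangent, a secant or a coordinate vector. The step follows the path if $s$ parameterizes the arc from $\bar x$ to the new point. The next definition covers every such choice of $v$ and of the step length.

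\begin{definition}
A {\bf step} is an arc of solutions on which some linear function of $x$ is strictly monotone.
\end{definition}

For an arc of solutions with distinct endpoints $x_0,x_1$, we let $L$ be its length and $\nu$ the least number of steps into which it can be divided. We set $R=\|x_1-x_0\|$ and $t=\gamma R/\sigma$.

\subsection{Condition Estimates}\label{sec:hyp}
We use three hypotheses, each of which implies the one before it.

\begin{definition}
Let $G$ satisfy \eqref{eq:lip}.
\begin{itemize}
\item $G$ satisfies the {\bf residual estimate} if $\|G_x^TG\|\ge\sigma\|G\|$ everywhere and $\smin(G_x)\ge\sigma$ at every solution.
\item $G$ satisfies the {\bf uniform estimate} if $\smin(G_x)\ge\sigma$ everywhere.
\item $G$ is a {\bf rank-one problem} if it satisfies the uniform estimate and $G(x)=u-\Phi(x)$, where $\operatorname{rank}\Phi_x\le1$ and $\|\Phi_x\|\le M$ everywhere.
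\end{itemize}
\end{definition}

The inequality $\|G_x^TG\|\ge\sigma\|G\|$ is the Polyak--\L ojasiewicz inequality for $\frac12\|G\|^2$. The rescaling $G\mapsto aG(\cdot/a)$ preserves each hypothesis, as well as $\sigma$, $M$, $\gamma R$, $L/R$ and $\nu$.

If $v$ is the unit tangent at a solution, then $F_xF_x^T=\operatorname{diag}(G_xG_x^T,1)$ there. Hence $\|F_x^{-1}\|\le\max\{1,1/\sigma\}$. For a rank-one problem $F_x-I$ has rank at most two, so GMRES solves any nonsingular system with $F_x$ in at most three iterations.

The hypothesis in \cite[Theorem 3.2]{dkik} is stated in terms of the two smallest singular values $\sigma_N\le\sigma_{N-1}$ of $G_u$ and a left singular vector $u_N$ for $\sigma_N$. It asks that $\sigma_{N-1}>0$ and
\begin{equation}\label{eq:alpha}
\max\Big\{\sigma_N^2,\ (u_N^TG_\lambda)^2\frac{\mathrm{gap}}{\mathrm{gap}+\xi^2}\Big\}\ge\alpha>0,
\end{equation}
where $\mathrm{gap}=\sigma_{N-1}^2-\sigma_N^2$ and $\xi=|u_N^TG_\lambda|+\|(I-u_Nu_N^T)G_\lambda\|$. By \cite[Theorem 3.3]{dkik}, this implies $\smin(G_x)^2\ge\alpha$.

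Conversely, let $\smin(G_x)\ge\sigma$ and $\|G_\lambda\|\le M$. Then $\sigma_N^2+(u_N^TG_\lambda)^2\ge\sigma^2$, $\xi^2\le2M^2$, and $\sigma_{N-1}\ge\sigma$ by interlacing. If $\sigma_N^2<\sigma^2/2$, both $\mathrm{gap}$ and $(u_N^TG_\lambda)^2$ exceed $\sigma^2/2$. So \eqref{eq:alpha} holds with $\alpha=\sigma^4/(2\sigma^2+8M^2)$. Rank-one problems therefore satisfy both the conditioning and the clustering hypotheses of \cite{dkik} at every point.

\section{A Bound Independent of the Dimension}\label{sec:upper}
The residual is small on the chord between two solutions. We bound the length of the arc by moving the chord onto it.

\begin{theorem}\label{th:upper}
Let $G$ satisfy \eqref{eq:lip} and the residual estimate. Then the solution set $\Gamma$ is a $C^1$ curve homeomorphic to $\RR$. The arc between any two solutions lies within distance $tR/8$ of their chord, and
\[
L\le Re^{t^2/8},\qquad \nu\le\lceil tL/R\rceil .
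\]
\end{theorem}

\begin{proof}
Consider the flow $\dot x=-G_x^TG$ in a time variable $\tau$. Its right side is locally Lipschitz. Off $\Gamma$,
\[
\frac{d}{d\tau}\|G\|=-\frac{\|G_x^TG\|^2}{\|G\|}\le-\sigma\|\dot x\|\le-\sigma^2\|G\| .
\]
Thus the trajectory from $x$ has length at most $\|G(x)\|/\sigma$, exists for all $\tau\ge0$, and converges to a point $\Pi(x)\in\Gamma$. Along it, $\int_0^\infty\|G\|\,d\tau\le\|G(x)\|/\sigma^2$.

Let $x,x'$ be two trajectories and $d=x-x'$. By \eqref{eq:lip}, both $G_x(x)d$ and $G_x(x')d$ differ from $G(x)-G(x')$ by at most $\gamma\|d\|^2/2$. Therefore
\[
\frac12\frac{d}{d\tau}\|d\|^2\le-\|G(x)-G(x')\|^2+\frac\gamma2\big(\|G(x)\|+\|G(x')\|\big)\|d\|^2 .
\]
Gronwall's inequality gives, for any two initial points,
\begin{equation}\label{eq:pi}
\|\Pi(x)-\Pi(x')\|\le\exp\Big(\frac{\gamma(\|G(x)\|+\|G(x')\|)}{2\sigma^2}\Big)\|x-x'\| .
\end{equation}
So $\Pi$ is a continuous retraction of $\RR^{N+1}$ onto $\Gamma$, and $\Gamma$ is contractible. By the implicit function theorem $\Gamma$ is a one-dimensional $C^1$ manifold without boundary. Hence it is homeomorphic to $\RR$.

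Since $G$ vanishes at both ends of the chord, \eqref{eq:lip} gives $\|G\|\le\gamma R^2/8$ on the chord. There $\Pi$ moves points by at most $tR/8$, and it is $e^{t^2/8}$-Lipschitz by \eqref{eq:pi}. The image of the chord is connected and contains both solutions, so it contains the arc between them. This proves the statements about location and length.

Let $v(x)$ be a continuous unit tangent on $\Gamma$. Then $\|G_x(x)v(x')\|\le\gamma\|x-x'\|$, so the part of $v(x')$ orthogonal to $v(x)$ has norm at most $(\gamma/\sigma)\|x-x'\|$. Hence $v$ is $(\gamma/\sigma)$-Lipschitz in arclength. On an arc of length at most $\sigma/\gamma$ it has positive inner product with its initial value, and such an arc is a step.
\end{proof}

\section{Rank-One Problems}\label{sec:rankone}
We now find the worst case for problems whose linear algebra is nearly trivial.

\begin{theorem}\label{th:main}
There are absolute constants $c,C>0$ and $C_1>1$ with the following properties.
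\begin{itemize}
\item[(a)] Let $\sigma\le1/32$ and $\gamma R\sigma\ge C_1$. There is a rank-one problem with constants $\gamma,\sigma$, with $M\le\gamma R$ and $N\le\gamma R$, and with two solutions at distance $R$, for which
\[
\min\{L/R,\ \nu\}\ge\exp\big(c\,\sigma^{-1}\log^2(\gamma R\sigma)\big).
\]
\item[(b)] For every rank-one problem with $\sigma\le1$, in any dimension, and any two distinct solutions,
\[
\max\{L/R,\ \nu\}\le\exp\big(C\sigma^{-1}\log^2B\big),\qquad B=2+M+\frac{1+\gamma R}{\sigma}.
\]
\end{itemize}
\end{theorem}

\begin{corollary}
Let $\sigma\le1/32$ and $\gamma R\ge\max\{\sigma^{-2},C_1^2\}$. Over all rank-one problems with $M\le\gamma R$, the suprema of $\log(L/R)$ and of $\log\nu$ lie between two constant multiples of
\[
\sigma^{-1}\log^2(\gamma R).
\]
Moreover, for every sufficiently large $t$ there is a rank-one problem with $\min\{L/R,\nu\}\ge e^{c\sqrt t}$.
\end{corollary}

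\begin{proof}
For the first statement, $\gamma R\sigma\ge\sqrt{\gamma R}$ and $B\le(\gamma R)^2$. For the second, apply (a) with $\sigma=\sqrt{C_1/t}$ and $\gamma R=t\sigma$.
\end{proof}

Even for $\sigma=1/32$, then, the number of steps is not bounded by any power of $\gamma R$.

Each half of Theorem~\ref{th:main} needs an auxiliary result. We build one level of the example in \S\ref{sec:level} and prove (a) in \S\ref{sec:proofa}. We derive a property of rank-one maps in \S\ref{sec:tree} and prove (b) in \S\ref{sec:proofb}.

\subsection{A Path with $k$ Loops}\label{sec:level}
Let $H(s)=3s^2-2s^3$ on $[0,1]$, with $H=0$ to the left of this interval and $H=1$ to the right. Then $0\le H'\le3/2$, and $H'$ is $6$-Lipschitz. Fix an integer $k\ge2$ and $0<\delta\le1/2$, and set
\[
q=1-\delta,\qquad\epsilon=\delta/(2k).
\]
For $v\in\RR^k$ let $\beta_i(v)=H(2-\|v-3e_i\|)$, where $e_1,\dots,e_k$ are the coordinate vectors. These functions vanish at $0$ and have disjoint supports. Define
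\[
a_i(v)=-1+2i\epsilon+(2-\delta)\sum_{l=1}^i\beta_l(v),\qquad0\le i\le k .
\]
Then $a_0=-1$, $a_k\le1$, $a_i-a_{i-1}\ge2\epsilon$ and $\|\nabla a_i\|\le3$. When $v$ is near $3e_i$, the interval $[a_{i-1},a_i]$ fills almost all of $[-1,1]$. Define $\phi:\RR^k\times\RR\to\RR^k$ by
\[
\phi_i(v,\lambda)=3\,H\Big(\frac{\lambda-a_{i-1}(v)}{\epsilon}\Big)H\Big(\frac{a_i(v)-\lambda}{\epsilon}\Big),\qquad1\le i\le k .
\]

\begin{lemma}\label{lem:level}
The map $\phi$ has the following properties.
\begin{itemize}
\item[(i)] $\phi_i$ and its gradient vanish outside $O_i=\{a_{i-1}(v)<\lambda<a_i(v)\}$. The sets $O_i$ are disjoint and lie in $\{|\lambda|<1\}$.
\item[(ii)] $\phi=3e_i$ if $\|v-3e_i\|\le1$ and $|\lambda|\le q$.
\item[(iii)] $\|\nabla_v\phi_i\|\le3|\partial_\lambda\phi_i|$. The full gradient of $\phi_i$ has norm at most $C/\epsilon$ and Lipschitz constant at most $C/\epsilon^2$.
\item[(iv)] For each $i$, the solutions of $v=\phi(v,\lambda)$ include an arc, with interior in $O_i$, that has length at least $1$ and is not a step. We call it a {\bf loop}.
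\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from the definition. In (ii) we have $a_{i-1}\le-q-2\epsilon$ and $a_i\ge q+2\epsilon$, so both factors $H$ equal $1$.

The arguments of the two factors add up to at least $2$. So at each point one factor equals $1$ and has zero gradient. Hence $\nabla_v\phi_i$ equals $-\partial_\lambda\phi_i$ times $\nabla a_{i-1}$ or $\nabla a_i$, which gives the first claim in (iii). The others hold because the $\beta_l$ have disjoint supports, so that $\nabla a_i$ is $C$-Lipschitz.

For (iv), join the three curves of solutions
\[
\begin{array}{lll}
v=3H(s)e_i,&\lambda=a_{i-1}(v)+\epsilon s,&s\mbox{ from }0\mbox{ to }1,\\[2pt]
v=3e_i,&a_{i-1}(v)+\epsilon\le\lambda\le a_i(v)-\epsilon,&\\[2pt]
v=3H(s)e_i,&\lambda=a_i(v)-\epsilon s,&s\mbox{ from }1\mbox{ to }0 .
\end{array}
\]
The displacement along the whole arc is $(0,2\epsilon)$. Along the middle piece it is $(0,2-\delta)$. Suppose a linear function, with coefficient $b$ on $\lambda$, were strictly increasing along the arc. Then $0<b(2-\delta)<2\epsilon b$, which is impossible.
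\end{proof}

\subsection{Proof of Theorem~\ref{th:main}(a)}\label{sec:proofa}
By (ii), each loop passes through a region where $\phi$ is constant and whose $\lambda$-range is only slightly smaller than $[-1,1]$. We place a copy of $\phi$, in new variables, inside each such region and repeat.

\emph{Construction.} Let $n\ge1$ and $N=kn$, and write $u=(u^1,\dots,u^n)$ with $u^j\in\RR^k$. For a word $w=(i_1,\dots,i_j)$ in the letters $1,\dots,k$, with $0\le j\le n$, set
\[
c_w=(3e_{i_1},3qe_{i_2},\dots,3q^{j-1}e_{i_j}),\qquad d_w=\|(u^1,\dots,u^j)-c_w\|,
\]
\[
D_w=\{x:\ d_w\le q^j,\ |\lambda|\le q^j\}.
\]
For the empty word, $d_w=0$. The cells $D_{w1},\dots,D_{wk}$ are disjoint subsets of $D_w$. For $j<n$, let $\Phi_w(x)\in\RR^N$ be zero outside block $j+1$, and let that block equal
\[
\theta_w\,q^j\phi\big(u^{j+1}/q^j,\ \lambda/q^j\big),\qquad\mbox{where}\quad\theta_w=H\Big(\frac{q^j-d_w}{\delta q^j}\Big).
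\]
Set $\Phi=\sum_w\Phi_w$ and $G=u-\Phi$.

\emph{Rank and smoothness.} The map $\Phi_w$ is continuously differentiable and vanishes outside $D_w$. On $D_{wi}$ we have $\theta_w=1$, so by (ii) its nonzero block is the constant $3q^je_i$. Its derivative therefore vanishes on $D_{wi}$. The words whose cells contain a given $x$ form a chain, and only the longest can contribute to $\Phi_x(x)$. By (i), only one component $\phi_i$ of that term contributes. Hence $\Phi_x(x)$ has at most one nonzero row.

Each function $\theta_wq^j\phi_i(u^{j+1}/q^j,\lambda/q^j)$ has a gradient of norm at most $C/\epsilon$, with Lipschitz constant at most $C/(\epsilon^2q^n)$. A difference $\Phi_x(x)-\Phi_x(x')$ involves at most two of these functions. So, for an absolute constant $C_0\ge1$,
\begin{equation}\label{eq:consts}
\|\Phi_x\|\le\frac{C_0k}{\delta},\qquad\|\Phi_x(x)-\Phi_x(x')\|\le\frac{C_0k^2}{\delta^2q^n}\|x-x'\| .
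\end{equation}

\emph{Conditioning.} If $\Phi_x(x)=0$, then $\smin(G_x)=1$. Otherwise
\[
\Phi_x=e\,\big((g_1+g_2)^T,\ g_\lambda\big),
\]
where $e$ is a coordinate vector in block $j+1$ and
\[
g_1=q^j\phi_i\nabla\theta_w,\qquad g_2=\theta_w\nabla_v\phi_i,\qquad g_\lambda=\theta_w\partial_\lambda\phi_i .
\]
The vector $g_1$ lies in the first $j$ blocks, and $g_2$ lies in block $j+1$. Thus $e^Tg_1=0$ and $\|g_1\|\le9/(2\delta)$, while $\|g_2\|\le3|g_\lambda|$ by (iii).

For $\xi\in\RR^N$ write $G_x^T\xi=(b,b_\lambda)$, and put $\xi'=\xi-(e^T\xi)g_1$. Then $\xi'=b+(e^T\xi)g_2$ and $b_\lambda=-(e^T\xi)g_\lambda$. Hence
\[
\|\xi'\|\le\|b\|+3|b_\lambda|\le\sqrt{10}\,\|G_x^T\xi\| .
\]
Since $e^T\xi=e^T\xi'$, we also have $\|\xi\|\le(1+\|g_1\|)\|\xi'\|\le(5/\delta)\|\xi'\|$. Therefore $\smin(G_x)\ge\delta/16$ everywhere.

\emph{The path.} Where $\lambda\le a_0(u^1)$ or $\lambda\ge a_k(u^1)$, every $\Phi_w$ vanishes. The solutions there form the two rays $u=0$, $\lambda\le-1$ and $u=0$, $\lambda\ge-1+\delta$. By Theorem~\ref{th:upper} the solution set is homeomorphic to a line, and these rays are its two ends. All other solutions therefore lie on the arc between
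\[
x_0=(0,-1)\qquad\mbox{and}\qquad x_1=(0,-1+\delta).
\]
Let $w$ have length $n-1$, and let $(v,\mu)$ run through one of the $k$ loops. Then $x=(c_w,q^{n-1}v,q^{n-1}\mu)$ lies in $D_w$, has $\theta_w=1$, and solves $G(x)=0$. So the arc contains $k^n$ scaled loops with disjoint interiors. Any division into steps has a division point inside each of them. Since $\|x_1-x_0\|=\delta$,
\begin{equation}\label{eq:count}
\nu\ge k^n,\qquad L/\|x_1-x_0\|\ge(qk)^n .
\end{equation}

\emph{Choice of parameters.} Take
\[
\delta=16\sigma,\qquad k=\big\lfloor(\gamma R\delta/C_0)^{1/4}\big\rfloor,\qquad n=\lfloor\delta^{-1}\log k\rfloor .
\]
If $C_1$ is large enough, then $k\ge4$ and $\log k\ge\frac18\log(\gamma R\sigma)$. Also $q^n\ge e^{-2\delta n}\ge k^{-2}$. The Lipschitz constant in \eqref{eq:consts}, multiplied by $\|x_1-x_0\|$, is thus at most $C_0k^4/\delta\le\gamma R$. Both $C_0k/\delta$ and $N=kn$ obey the same bound. After rescaling so that $\|x_1-x_0\|=R$, the problem has the required constants. Finally $qk\ge\sqrt k$, so the logarithms of both quantities in \eqref{eq:count} are at least
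\[
\frac n2\log k\ge\frac{\log^2k}{4\delta}\ge c\,\sigma^{-1}\log^2(\gamma R\sigma).
\]
This proves (a).

\subsection{Points That Every Curve Must Visit}\label{sec:tree}
Let $\Phi$ be continuously differentiable, with $\operatorname{rank}\Phi_x\le1$ and $\|\Phi_x\|\le M$ everywhere. The \emph{$\Phi$-length} of a Lipschitz curve is the length of its composition with $\Phi$. Let $d(x,x')$ be the infimum of the $\Phi$-lengths of curves from $x$ to $x'$. This is a pseudometric, and
\[
\|\Phi(x)-\Phi(x')\|\le d(x,x')\le M\|x-x'\| .
\]
It behaves like the metric of a tree. We prove the form of this fact that we need, by the area argument of \cite[\S3]{wy}.

\begin{lemma}\label{lem:tree}
Let $\eta>0$, and let $\chi_0$ be a Lipschitz curve from $a$ to $b$ of $\Phi$-length $S\le d(a,b)+\eta$. Let the point $p$ divide $\chi_0$ into two parts of $\Phi$-length at least $2\eta$. Then every Lipschitz curve $\chi_1$ from $a$ to $b$ contains a point $x$ with $d(x,p)<2\eta$.
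\end{lemma}

\begin{proof}
Let $f=\max\{0,2\eta-d(\cdot,p)\}$ and $\psi=d(a,\cdot)$. Both are $1$-Lipschitz for $d$. Parameterize both curves on $[0,1]$, and set $X(\tau,\theta)=(1-\theta)\chi_0(\tau)+\theta\chi_1(\tau)$.

At almost every point $\omega$ of the unit square, the Lipschitz maps $X$, $f\circ X$ and $\psi\circ X$ are differentiable. At such a point the rank condition gives $e\ne0$ in $\RR^2$ with $\Phi_x(X(\omega))X'(\omega)e=0$. Joining $X(\omega)$ to $X(\omega+he)$ by a segment shows that their $d$-distance is $o(h)$. So $f\circ X$ and $\psi\circ X$ have zero derivative in the direction $e$, and their Jacobian determinant vanishes. Green's formula for Lipschitz functions now gives
\[
\int_{\chi_1}f\,d\psi=\int_{\chi_0}f\,d\psi .
\]
Let $s$ denote $\Phi$-length along $\chi_0$, with value $s_p$ at $p$. The measure $ds-d\psi$ is nonnegative and has mass $S-d(a,b)\le\eta$. Also $\max\{0,2\eta-|s-s_p|\}\le f\le2\eta$ on $\chi_0$. The integral on the right is therefore at least $4\eta^2-2\eta^2>0$. Hence $f$ is positive somewhere on $\chi_1$.
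\end{proof}

\subsection{Proof of Theorem~\ref{th:main}(b)}\label{sec:proofb}
We show that every solution on the arc can be approximated by $O(\sigma^{-1}\log B)$ iterations $u\mapsto\Phi(u,\lambda)$, with each $\lambda$ taken from a grid of size $B^C$. Counting these iterations bounds the length.

Rescale so that $R=1$. Let $A$ be the arc from $x_0=(u_0,\lambda_0)$ to $x_1$. We have $\gamma/\sigma\le B$, and by Theorem~\ref{th:upper} the arc lies within $B$ of $x_0$. Set
\[
\rho=\frac1{10B},\qquad\eta=\frac{\sigma\rho}{24(1+M)},\qquad{\cal G}=\{\lambda_0+l\eta:\ l\in\mathbb Z,\ |l\eta|\le B^6\}.
\]
The grid ${\cal G}$ has at most $B^C$ points.

\emph{Local length.} For $\bar u\in\RR^N$ let $A(\bar u)=\{(u,\lambda)\in A:\|u-\bar u\|\le2\rho\}$. Cut the range of $\lambda$ into intervals of length $\rho$. This divides $A(\bar u)$ into at most $B^C$ sets of diameter at most $5\rho\le\sigma/\gamma$. By Theorem~\ref{th:upper}, any two points of one such set are joined by an arc of length at most $5\rho e^{1/8}\le1$. Hence
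\begin{equation}\label{eq:local}
A(\bar u)\mbox{ is covered by at most }B^C\mbox{ arcs of length at most }1 .
\end{equation}
Let $U_0$ consist of $u_0$ and an $\eta$-net for the $u$-components of $A(u_0)$. By \eqref{eq:local} we may take $|U_0|\le B^C$. Define
\[
U_{j+1}=U_j\cup\Phi(U_j\times{\cal G}),\qquad\mbox{so that}\quad|U_j|\le B^{C(j+1)} .
\]

\emph{One iteration.} Fix $x^*=(u^*,\lambda^*)\in A$. Choose a Lipschitz curve from $x_0$ to $x^*$ of $\Phi$-length $S\le\min\{d(x_0,x^*)+\eta,\ MB\}$. Let $p(s)$ be a point on it at $\Phi$-length $s$ from the start, and put
\[
\zeta(s)=\Phi(p(s)),\qquad m(s)=\min\{s,S-s\}.
\]
Then $\zeta$ is $1$-Lipschitz, $\zeta(0)=u_0$ and $\zeta(S)=u^*$. We claim that if $m(s)\ge\rho$, then
\begin{equation}\label{eq:claim}
\|u-\zeta(s)\|\le\frac{\sigma m(s)}4\quad\Longrightarrow\quad\min_{\lambda\in{\cal G}}\|\Phi(u,\lambda)-\zeta(s)\|\le\frac{\sigma\rho}8 .
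\end{equation}

To prove this, write $m=m(s)$ and $y=u-\zeta(s)$. Solve $\dot x=G_x^+y$ for unit time, starting from $x_0$ and from $x^*$. Here $G_x^+$ is the pseudoinverse, which is continuous and has norm at most $1/\sigma$. Along these two curves $G$ moves linearly from $0$ to $y$. Each has length at most $\|y\|/\sigma\le m/4$. Since $\Phi=u-G$, each has $\Phi$-length at most $\|y\|/\sigma+\|y\|\le m/2$.

Their endpoints are within $B^2$ of each other and of $x_0$. The map $G-y$ also satisfies the uniform estimate. By Theorem~\ref{th:upper}, the endpoints are joined by an arc in $\{G=y\}$ that stays within $B^6$ of $x_0$.

The three pieces form a Lipschitz curve from $x_0$ to $x^*$. By Lemma~\ref{lem:tree} it contains a point $x'=(u',\lambda')$ with $d(x',p(s))<2\eta$. The triangle inequality gives $d(x_0,p(s))\ge s-\eta$ and $d(p(s),x^*)\ge S-s-\eta$. So $x'$ has $d$-distance more than $m-3\eta\ge m/2$ from both $x_0$ and $x^*$, and it must lie on the middle piece. Thus $G(x')=y$, that is,
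\[
u'-u=\Phi(x')-\zeta(s).
\]
This vector has norm less than $2\eta$. Choose $\lambda\in{\cal G}$ with $|\lambda-\lambda'|\le\eta$. Then $\|\Phi(u,\lambda)-\zeta(s)\|\le3M\eta+2\eta\le\sigma\rho/8$, which proves \eqref{eq:claim}.

\emph{Counting.} Suppose first that $S\ge2\rho$. Apply Lemma~\ref{lem:tree} to $p(\rho)$ and the part of $A$ from $x_0$ to $x^*$. It gives $(u,\lambda)\in A$ with $\|u-\zeta(\rho)\|<2\eta$. This point lies in $A(u_0)$, so $U_0$ contains a point within $3\eta\le\sigma\rho/8$ of $\zeta(\rho)$.

Choose $\rho=s_0\le s_1\le\dots\le s_J=S-\rho$ with $s_{j+1}-s_j\le\sigma m(s_{j+1})/8$. Geometric spacing with ratio $1+\sigma/8$, from both ends to the midpoint, achieves this. Since $S/\rho\le10B^3$, one value $J\le C\sigma^{-1}\log B$ serves for every $x^*$. If $u\in U_j$ is within $\sigma\rho/8$ of $\zeta(s_j)$, then it is within $\sigma m(s_{j+1})/4$ of $\zeta(s_{j+1})$. By \eqref{eq:claim}, $U_{j+1}$ contains a point within $\sigma\rho/8$ of $\zeta(s_{j+1})$. By induction, $U_J$ contains a point within $2\rho$ of $u^*$.

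If $S<2\rho$, then $u_0$ is such a point. So the sets $A(\bar u)$ with $\bar u\in U_J$ cover $A$, and \eqref{eq:local} gives $L\le B^{C(J+2)}$. Finally, $\nu\le BL$ by Theorem~\ref{th:upper}. This proves (b).

\section{Example: A Gear Train}\label{sec:gears}
Under the hypotheses of Theorem~\ref{th:upper}, the exponent in its bound for $L$ can be lowered by at most logarithmic factors.

\begin{theorem}\label{th:gears}
For every sufficiently large $t$ there are a map $G$ satisfying \eqref{eq:lip} and the residual estimate, and two solutions with $\gamma R/\sigma=t$, such that
\[
L\ge R\exp\big(ct^2/\log^7t\big).
\]
\end{theorem}

The path is the motion of $n$ gears, each turning nine times as fast as the one before. An extra unknown $h$ determines how many gears are engaged. If an engaged gear is out of position, the residual can be reduced by lowering $h$. Otherwise the Jacobian of the gear equations is well conditioned. We prove the theorem in \S\ref{sec:proofgears}, after the necessary estimates.

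\subsection{The Equations}
Let $n=4^m$ with $m\ge1$, and let $\Lambda=\log n$. The unknowns are $u=(z_1,\dots,z_n,h)\in\CC^n\times\RR$ and $\lambda$, so $N=2n+1$. For $1\le j\le n$ set
\[
\ell_j=\max\{1,2^{m-j}\},\qquad h_1=0,\qquad h_{j+1}=h_j+\ell_j .
\]
Then $h_{n+1}\le2n$. Put $h_{n+2}=5n$. With $H$ as in \S\ref{sec:level}, the radii of the gears are
\[
r_0=\sqrt n,\qquad r_j(h)=\Big(\ell_j^4+n^2H\Big(\frac{h-h_j}n\Big)\Big)^{1/4}.
\]
The function $\sqrt H$ is $\sqrt3$-Lipschitz, and $H(s)\ge s^2$ on $[0,1]$. It follows that $r_1\ge\dots\ge r_n\ge1$ and that, for $j\ge1$,
\begin{equation}\label{eq:radii}
\begin{array}{c}
\frac13r_{j-1}\le r_j\le2r_{j-1},\qquad0\le r_j'\le1/r_j,\qquad|r_j''|\le5/r_j^3,\\[4pt]
r_j^2\ge\max\{\ell_j^2,\ \min\{n,h-h_j\}\}.
\end{array}
\end{equation}
Second derivatives are understood almost everywhere. For $h\ge3n$ the radii are constant and at least $\sqrt n$. The last inequality in \eqref{eq:radii} gives
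\begin{equation}\label{eq:sum}
\sum_{j\le n,\ h_j<h}\ell_j/r_j^2\le C\Lambda,
\end{equation}
by comparison with a geometric sum where $\ell_j>1$ and a harmonic sum where $\ell_j=1$.

Fix a smooth, compactly supported $Q:\CC\to\CC$ with $Q(z)=(z/|z|)^9$ for $\frac12\le|z|\le2$. With $z_0=r_0e^{\ii\lambda/r_0}$, define
\[
Y_j=z_j-H\Big(\frac{h-h_j}{\ell_j}\Big)\,r_j\,Q(z_{j-1}/r_{j-1}),\qquad1\le j\le n .
\]
Write $Y_{\le j}=(Y_1,\dots,Y_j)$, $Y=Y_{\le n}$, $Z=(Y,h-4n)$ and $\varrho=\|Z\|$. The solutions of $Z=0$ form the curve
\begin{equation}\label{eq:curve}
h=4n,\qquad z_j=r_j\exp\big(\ii\,9^j\lambda/\sqrt n\big).
\end{equation}

Next we define a penalty for gears that are out of position. For $1\le j\le n$ let
\[
w_j(h)=\int_{-\infty}^hH\big(1-\operatorname{dist}(s,[h_{j+1},h_{j+2}])\big)\,ds,\qquad
\Theta_j=H\Big(\frac{8\|Y_{\le j}\|}{r_j}-1\Big),
\]
and put $W=\sum_jw_j\Theta_j$. The weight $w_j$ is nondecreasing, vanishes for $h\le h_j$, and has slope $1$ on $[h_{j+1},h_{j+2}]$. At most three of the $w_j'$ are nonzero at any $h$. Also $w_j\le3\ell_j$ for $j<n$, and $w_n\le5\min\{n,r_n^2\}$. By \eqref{eq:sum},
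\begin{equation}\label{eq:weights}
\sum_jw_j\le Cn,\qquad\sum_jw_j/r_j^2\le C\Lambda .
\end{equation}
Write $\langle y\rangle=\sqrt{1+\|y\|^2}-1$. With an absolute constant $C_2$ to be chosen, set
\[
P=\langle Y\rangle+\langle h-4n\rangle+C_2\Lambda W,\qquad G=Z+P\,Z/\varrho,
\]
and let $G=0$ where $\varrho=0$. Then $\|G\|=\varrho+P$, and the solution set of $G$ is the curve \eqref{eq:curve}.

\subsection{The Lipschitz Constant}
\begin{lemma}\label{lem:gamma}
The map $G$ satisfies \eqref{eq:lip} with $\gamma\le C\Lambda^3$, and $G_x=Z_x$ on the curve \eqref{eq:curve}.
\end{lemma}

\begin{proof}
Write $D$ for the derivative in $x$. The term $Y_j-z_j$ vanishes for $h\le h_j$; put $\epsilon_j=0$ there. For $h_j<h<h_{j+1}$ put $\epsilon_j=1$. This occurs for at most one $j$, and then $r_j\le\sqrt2\,\ell_j$. For $h\ge h_{j+1}$ put $\epsilon_j=1/r_j$. By \eqref{eq:radii}, the first and second derivatives of $Y_j-z_j$ in a direction $\dot x$ are bounded by
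\[
C(|\dot z_{j-1}|+\epsilon_j|\dot h|)\qquad\mbox{and}\qquad C(|\dot z_{j-1}|+\epsilon_j|\dot h|)^2/r_j ,
\]
where $|\dot z_0|=|\dot\lambda|$. Since $\sum\epsilon_j^2\le C\Lambda$ by \eqref{eq:sum},
\begin{equation}\label{eq:DY}
\|DY\|\le C\sqrt\Lambda,\qquad\|D^2Y_{\le j}\|\le C\Lambda/r_j .
\end{equation}
Hence $\|D\Theta_j\|\le C\sqrt\Lambda/r_j$ and $\|D^2\Theta_j\|\le C\Lambda/r_j^2$. Moreover, $\Theta_j$ and its derivatives vanish unless $\varrho\ge r_j/8$. With \eqref{eq:weights} this gives $W\le C\min\{n,\Lambda\varrho^2\}$ and
\[
P\le C\Lambda^2\varrho^2,\qquad\|DP\|\le C\Lambda^{5/2}\varrho,\qquad\|D^2P\|\le C\Lambda^3 .
\]
If $h\le3n$, then $\varrho\ge n$ and so $W\le C\varrho$. If $h\ge3n$, then $\|D^2Y\|\le C\Lambda/\sqrt n$ and $W\le C\sqrt{n\Lambda}\,\varrho$. The other terms of $P$ add up to at most $2\varrho$. In both cases, therefore, $P\|D^2Y\|\le C\Lambda^{5/2}\varrho$.

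Off the curve,
\[
\|D(Z/\varrho)\|\le C\sqrt\Lambda/\varrho,\qquad\|D^2(Z/\varrho)\|\le C\Lambda/\varrho^2+\|D^2Y\|/\varrho .
\]
The product rule gives $\|D(PZ/\varrho)\|\le C\Lambda^{5/2}\varrho$ and $\|D^2(PZ/\varrho)\|\le C\Lambda^3$. By the first bound and $P=O(\varrho^2)$, the map $G$ is continuously differentiable, with $G_x=Z_x$ on the curve. The second bound and \eqref{eq:DY} give \eqref{eq:lip} on segments that miss the curve, and then on all segments by continuity.
\end{proof}

\subsection{Smallest Singular Values}
Dots now denote derivatives in a direction $\dot x$.

\begin{lemma}\label{lem:train}
Let $0\le k\le n$ and $h\ge h_{k+1}$, and suppose $|Y_j|\le r_j/4$ for $j\le k$. For each $b\in\CC^k$ there is a direction $\dot x$, involving only $\lambda,z_1,\dots,z_k$, with $\dot Y_{\le k}=b$ and $\|\dot x\|\le C\|b\|$.
\end{lemma}

\begin{proof}
By induction on $j\le k$, we have $z_j-Y_j=r_j(z_{j-1}/|z_{j-1}|)^9$ and $\frac34r_j\le|z_j|\le\frac54r_j$. Let $\omega_j=\operatorname{Im}(\dot z_j/z_j)$, so that $\omega_0=\dot\lambda/r_0$. The equation $\dot Y_j=b_j$ reads
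\begin{equation}\label{eq:zdot}
\dot z_j=b_j+9\ii(z_j-Y_j)\omega_{j-1},
\end{equation}
and it implies
\[
\omega_j=\operatorname{Im}(b_j/z_j)+9\operatorname{Re}(1-Y_j/z_j)\,\omega_{j-1}.
\]
The coefficient of $\omega_{j-1}$ is at least $6$. We may therefore choose $\dot\lambda$ so that $\omega_k=0$. Solving backwards and using $r_{j-1}\le3r_j$, we obtain
\[
r_{j-1}|\omega_{j-1}|\le\tfrac12r_j|\omega_j|+\tfrac23|b_j| .
\]
So the vector $(r_j\omega_j)_{0\le j<k}$ has norm at most $\frac43\|b\|$. This bounds $\dot\lambda$, and by \eqref{eq:zdot} it bounds $(\dot z_1,\dots,\dot z_k)$.
\end{proof}

The same proof applies to the simpler system $z_j-Q(z_{j-1})=0$, $1\le j\le n$, with $z_0=e^{\ii\lambda}$. That system has $\gamma\le C$, and its Jacobian has $\smin\ge c$ within a fixed distance of the path. Yet the solutions at $\lambda=0$ and $\lambda=2\pi$ have $R=2\pi$ and $L\ge9^nR$. Thus a condition estimate near the path cannot give a bound independent of the dimension.

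\subsection{Proof of Theorem~\ref{th:gears}}\label{sec:proofgears}
On the curve \eqref{eq:curve} we have $\partial_hY=0$. Lemmas~\ref{lem:gamma} and \ref{lem:train}, with $k=n$, give $\smin(G_x)\ge c$ there.

Off the curve let $g=\|G\|=\varrho+P$, so that $\|\nabla g\|=\|G_x^TG\|/\|G\|$. At each such point we find a direction with
\begin{equation}\label{eq:descent}
\dot g\le-1/9,\qquad\|\dot x\|\le C\sqrt\Lambda .
\end{equation}
Let $k$ be the number of indices $1\le j\le n$ with $h_{j+1}\le h$.

\emph{Case 1: $h>5n$.} Take $\dot h=-1$ and keep the other variables fixed. Then $Y$ and the radii do not change. No term of $g$ increases, and $\langle h-4n\rangle$ decreases at a rate of at least $1/2$.

\emph{Case 2: $h\le5n$, and either $k=0$ or $\|Y_{\le k}\|<r_k/4$.} Lemma~\ref{lem:train} applies to the first $k$ equations. If $\dot h=0$, then $|\dot Y_{k+1}-\dot z_{k+1}|\le C|\dot z_k|$ when $k<n$, and $\dot Y_j=\dot z_j$ for $j\ge k+2$. So for any $b\in\CC^n$ we can solve $\dot Y=b$ with $\dot h=0$ and $\|\dot x\|\le C\|b\|$.

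If $\|Y\|\ge1/8$, take $b=-Y/\|Y\|$. No term of $g$ increases, and $\langle Y\rangle$ decreases at a rate of at least $1/9$. If $\|Y\|<1/8$, then $W=0$ near $x$. By \eqref{eq:DY} we can solve $\dot Z=-Z/\varrho$ with $\|\dot x\|\le C\sqrt\Lambda$, and then $\dot g\le-1$.

\emph{Case 3: $h\le5n$, $k\ge1$ and $\|Y_{\le k}\|\ge r_k/4$.} The ratio $\|Y_{\le j}\|/r_j$ is nondecreasing in $j$. Let $J\le k$ be the first index at which it is at least $1/4$. Then $\Theta_j=1$ and $D\Theta_j=0$ for $j\ge J$. By Lemma~\ref{lem:train} for the first $J-1$ equations, and by \eqref{eq:DY}, there is a direction with
\[
\dot h=-1,\qquad\dot Y_{\le J-1}=-Y_{\le J-1}/r_{J-1}^2,\qquad\|\dot x\|\le C\sqrt\Lambda .
\]
For $1\le j<J$ we have $r_j'/r_j\le r_j^{-2}\le r_{J-1}^{-2}$, and hence $\dot\Theta_j\le0$. All $\dot w_j\le0$, and $\dot w_k=-1$ because $h_{k+1}\le h\le h_{k+2}$. Since $\Theta_k=1$, it follows that $\dot W\le-1$. The other terms of $g$ change at a total rate of at most $3\|\dot Z\|\le C\Lambda$, with $C$ independent of $C_2$. For $C_2$ large enough, $\dot g\le-1$.

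This proves \eqref{eq:descent}, so the residual estimate holds with $\sigma=c/\sqrt\Lambda$.

The solutions at $\lambda=0$ and $\lambda=2\pi\sqrt n$ have the same $u$, so $R=2\pi\sqrt n$. Between them $z_n$ travels $9^n$ times around a circle of radius at least $\sqrt n$. Hence
\[
L\ge9^nR,\qquad\gamma R/\sigma\le C\sqrt n\,\log^{7/2}n .
\]
Given $t$, take the largest $n=4^m$ for which the last expression is at most $t$, and enlarge $\gamma$ until $\gamma R/\sigma=t$. Then $n\ge ct^2/\log^7t$, and the theorem follows.

\end{document}
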